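# On the uniform convergence order of Laplace importance sampling with randomized quasi-Monte Carlo in the Rendleman–Bartter model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly shifted lattice rules combined with Laplace importance sampling (LapIS) can converge at nearly $O(N^{-1})$ under an eigenvalue condition. For the zero coupon bond in the Rendleman–Bartter model, this condition deteriorates as the maturity grows. We determine how far the deterioration goes. The mean relative error of LapIS is at most $CN^{-1/9}$, with one constant for all maturities and for all volatilities and initial rates up to 100%. The exponent comes from the best constant in Hardy's inequality. No normal proposal chosen independently of $N$ has a better uniform exponent, and optimal drift importance sampling (ODIS) does not converge uniformly at all. We then give an explicit normal proposal between LapIS and ODIS that depends on $N$. Its relative error is $O(N^{-1+\delta})$, uniformly over all bonds with bounded total variance.

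## 1. Introduction

Monte Carlo (MC) integration with $N$ samples has error $O(N^{-1/2})$ when the variance is finite. Randomized quasi-Monte Carlo (RQMC) can raise the order to almost one, and importance sampling (IS) can reduce the constant. The two devices interfere, however, because the likelihood ratio may be singular at the boundary of the unit cube.

For Gaussian integrals, two standard proposals are ODIS [4], which moves the mean to the mode, and LapIS, which also matches the curvature there. Following the analysis of scrambled nets in [7], Zheng, Wang and Wang [21] studied both with lattice rules. Their numerical example is a bond in the Rendleman–Bartter model. They observed that their condition for LapIS eventually fails as the maturity increases. This raises the question studied here: *how slow can LapIS become for this bond, and can another normal proposal do better?*

Earlier results do not decide the question. For a fixed integrand, boundary growth gives upper bounds on the error [11, 14, 15], and eigenvalue conditions give moments of the weights [18]. Robustness of LapIS to concentration of the target has been studied in fixed dimension [6, 19]. Dimension-independent rates for IS are known in weighted spaces [16]. Closest to our last theorem, Ouyang, Dick and Ye [13] obtain $O(N^{-1+\delta})$ for random lattice rules with the Brownian bridge, uniformly in the number of time steps. They bound the absolute error, with a constant depending on the model coefficients. Here the error is relative, the price can be arbitrarily small, and the dimension and the coefficients vary together. The continuous-time variational problem for the mode was solved by Pirjol and Zhu [17], who used it for price asymptotics.

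We show that the Hessian of the log discount factor at the mode always has norm below $8$, and that $8$ is sharp (Theorem 3.2). This leads to the uniform order $1/(1+8)$ for LapIS, with no logarithmic loss (Theorem 3.4). Arbitrarily many eigenvalues can be close to $8$ at once, and as a result no normal proposal independent of $N$ does better (Theorem 3.6). Keeping the Laplace curvature only on an initial period that shrinks with $N$ restores nearly first order (Theorem 3.8).

Section 2 fixes notation and collects tools. Section 3 contains the main results and their proofs. Section 4 gives examples, Section 5 concludes, and the Appendix proves two lattice rule estimates.

## 2. Preliminaries

### 2.1. Randomized quasi-Monte Carlo

Let $X\sim N(0,I_d)$, and let $\Phi$ be the standard normal distribution function. An RQMC rule estimates $I(f)=\mathbb Ef(X)$ by
$$\hat I_N(f)=\frac1N\sum_{i=1}^Nf(\Phi^{-1}(u_i)),$$
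where each $u_i$ is uniform on $(0,1)^d$. Throughout, $N$ is prime. We call a sequence of rules *low-discrepancy* if its star discrepancy has a deterministic bound $N^{-1+o(1)}$ for fixed $d$.

The *random lattice rule* takes $u_i=\{ia/N+\zeta\}$. Here $a$ is uniform on $\{1,\dots,N-1\}^d$ and $\zeta$ is an independent uniform shift.

At least half of the vectors $a$ give discrepancy $O((\log N)^d/N)$ [12, Theorems 5.6 and 5.10], and a shift increases the discrepancy by a factor of at most $2^d$. For a given integrand, the best vector in this half has mean absolute error at most twice that of the random rule. Hence upper bounds for the random rule hold for some low-discrepancy lattice rules. Likewise, lower bounds for all low-discrepancy rules hold for the random rule.

Unless stated otherwise, $C$ and $c$ denote positive absolute constants. We write $\partial_{\mathfrak u}=\prod_{j\in\mathfrak u}\partial/\partial x_j$. The next lemma is proved in the Appendix.

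**Lemma 2.1.** *The random lattice rule has the following properties.*

*(i) If $f$ is bounded and locally Lipschitz, then*
$$\mathbb E|\hat I_N(f)-I(f)|^2\le CN^{-1}\,\mathbb E|\nabla f(X)|^2.$$

*(ii) Let $f$ be smooth, let $\bar x$ be the projection of $x$ onto a compact axis-parallel box, and put $\bar f(x)=f(\bar x)$. For $0<\delta<1/2$ there is $B=B(\delta)$ such that*
$$\mathbb E|\hat I_N(\bar f)-I(\bar f)|\le3N^{-1+\delta}\sum_{\mathfrak u\subseteq\{1,\dots,d\}}B^{|\mathfrak u|}\,\mathbb E_{\mathfrak u}|(\partial_{\mathfrak u}f)(\bar X)|.$$
*Under $\mathbb E_{\mathfrak u}$ the $X_j$ are independent centered normals, with variance $2/\delta$ for $j\in\mathfrak u$ and variance $1$ otherwise.*

### 2.2. Importance sampling for the bond

Put $t_k=\sigma^2k$ and $v_k(z)=\sigma(z_1+\dots+z_k)$. Let $p(z;\mu,\Sigma)$ denote the normal density. The bond price in [21] is
$$P=\int_{\mathbb R^d}G(z)p(z;0,I)\,dz,\qquad G(z)=\prod_{k=0}^d\frac1{1+r_0e^{v_k(z)-t_k/2}}.$$
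The parameters $(d,\sigma,r_0)$ range over $\Theta=\mathbb N\times(0,1]\times(0,1]$. We write $\Theta_T$ for the subset on which $\sigma^2d\le T$.

Let $\pi=G\,p(\cdot\,;0,I)/P$ be the zero-variance density. For a proposal $q=p(\cdot\,;\mu,\Sigma)$ and a factorization $LL^T=\Sigma$, the normalized integrand is
$$f(x)=(\pi/q)(\mu+Lx).$$
The IS estimate of the price is $\hat I_N(Pf)$, which can be computed without knowing $P$. Its mean relative error is
$$e_N=\mathbb E|\hat I_N(f)-1|\le2.$$
We use the first moment because the variance can be infinite.

### 2.3. A Gaussian inequality

Let $\xi\sim N(0,\Sigma)$, and let $\Psi$ be continuous with $\Psi(\xi)$ integrable. The dual form [2] of Talagrand's transportation inequality [20] gives
$$\log\mathbb Ee^{\Psi(\xi)}\le\mathbb E\sup_h\Big\{\Psi(\xi+h)-\tfrac12h^T\Sigma^{-1}h\Big\}.\tag{2.1}$$

## 3. Main results

### 3.1. Estimators of ODIS and LapIS

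Let $b(y)=\log(1+e^y)$. Since $b$ is convex, $\pi$ has a unique mode $z_\star$. Along the mode, define
$$y_k=\log r_0-t_k/2+v_k(z_\star),\qquad r_k=e^{y_k},\qquad s_k=b'(y_k)=\frac{r_k}{1+r_k},\qquad w_k=b''(y_k).$$
The matrix $K=-\nabla^2\log G(z_\star)$ satisfies
$$h^TKh=\sum_{k=1}^dw_kv_k(h)^2.$$
Let $\Lambda$ be its largest eigenvalue. ODIS uses the proposal $p(\cdot\,;z_\star,I)$. LapIS uses $q_\star=p(\cdot\,;z_\star,\Sigma_\star)$ with $\Sigma_\star=(I+K)^{-1}$.

Define
$$D_k(v)=b(y_k+v)-b(y_k)-s_kv,\qquad\rho_k(v)=\tfrac12w_kv^2-D_k(v),\qquad R(h)=\sum_{k=1}^d\rho_k(v_k(h)).$$
The linear terms cancel at the mode, so the LapIS integrand is
$$f_\star(x)=e^{R(Lx)}/\,\mathbb Ee^{R(\xi)},\qquad\xi\sim N(0,\Sigma_\star).\tag{3.1}$$

We have $|b'''|\le b''$, and therefore $e^{-|v|}\le b''(y+v)/b''(y)\le e^{|v|}$. Put $\omega(v)=e^{-|v|}-1+|v|$. Taylor's formula gives
$$w_k\omega(v)\le D_k(v)\le w_kv^2e^{|v|},\qquad|\rho_k'(v)|\le D_k(v),\qquad|\rho_k(v)|\le w_k|v|^3e^{|v|}.\tag{3.2}$$
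For the middle bound, compare $\rho_k'(v)=-\int_0^v(v-u)b'''(y_k+u)\,du$ with $D_k(v)=\int_0^v(v-u)b''(y_k+u)\,du$.

### 3.2. The Hessian at the mode

Put $Y_k=\sigma^2\sum_{j=k}^ds_j$, with $Y_{d+1}=0$, and $m_k=Y_k+\sigma^2/2$. The equation $\nabla\log\pi(z_\star)=0$ reads
$$y_{k-1}-y_k=m_k,\qquad1\le k\le d.\tag{3.3}$$
In particular $r_k$ decreases. The first bound below does not involve the parameters. It is a discrete estimate of Keller–Osserman type [10], and we need its exact constant.

**Lemma 3.1.** *On $\Theta$, for $1\le k\le d$ and $k_0=\sqrt{2/(\sigma^2r_0)}$,*
$$\text{(a) }\ Y_k\le\frac2k,\qquad\text{(b) }\ w_k\le C\sigma^2t_k^{-2}e^{-t_k/4},\qquad\text{(c) }\ r_k\ge\frac{2e^{-t_k/2}}{\sigma^2(k+k_0)^2}.$$

*Proof.* (a) Since $r_{k-1}=r_ke^{m_k}$,
$$m_k^2-m_{k+1}^2=\sigma^2s_k(m_k+m_{k+1})\le2\sigma^2r_km_k\le2\sigma^2(r_{k-1}-r_k).$$
Summation gives $Y_k^2+\sigma^2Y_k\le2\sigma^2r_{k-1}$. Hence
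$$Y_k\le2r_{k-1},\qquad2/Y_1\ge1+Y_1/\sigma^2.\tag{3.4}$$

For $k<d$ put $\bar r=(r_k+r_{k+1})/2$. By (3.4), $Y_{k+1}^2/12\le r_k^2/3\le\bar r$. Using $\tanh u\ge u/(1+u^2/3)$ for $u\ge0$, and then the concavity of $r/(1+r)$, we get
$$r_k-r_{k+1}=2\bar r\tanh\frac{m_{k+1}}2\ge2\bar r\tanh\frac{Y_{k+1}}2\ge\frac{\bar r\,Y_{k+1}}{1+\bar r}\ge\frac{s_k+s_{k+1}}2\,Y_{k+1}.$$
That is, $Y_kY_{k+1}-Y_{k+1}Y_{k+2}\le2\sigma^2(r_k-r_{k+1})$. A second summation gives $Y_kY_{k+1}\le2\sigma^2r_k$. Consequently
$$\frac2{Y_{k+1}}-\frac2{Y_k}=\frac{2\sigma^2s_k}{Y_kY_{k+1}}\ge\frac{s_k}{r_k}=1-s_k.$$
Thus $2/Y_k\ge2/Y_1+k-1-Y_1/\sigma^2\ge k$, by (3.4).

(b) Let $j=\lceil k/2\rceil$. Monotonicity and (a) give $\sigma^2s_kk/2\le Y_j\le4/k$, so $\sigma^2s_k\le8/k^2$ for every $k$. Apply this bound at $j$, and use $w_k\le r_k\le2s_je^{-\sigma^2(k-j)/2}$.

(c) Let $\underline y_k$ be the logarithm of the claimed bound, so that $\underline y_0=y_0$. Set $y_{d+1}=y_d-\sigma^2/2$. For $1\le k\le d$, the second difference of $y$ is $\sigma^2s_k\le\sigma^2e^{y_k}$. The second difference of $\underline y$ is
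$$-2\log\big(1-(k+k_0)^{-2}\big)\ge\sigma^2e^{\underline y_k}.$$
So $\underline y-y$ has no positive maximum at an index in $\{1,\dots,d\}$. It vanishes at $0$ and decreases from $d$ to $d+1$. Hence it is nonpositive. ∎

Comparing sums with integrals in (b) gives, for $0<\theta\le1$,
$$\sum_{t_k\le1}w_kt_k^{3/2}\le C,\qquad\sum_{t_k>1}w_ke^{t_k/5}\le C,\qquad\sum_{t_k>\theta}w_kt_k\le C\log\frac e\theta.\tag{3.5}$$

Define the norm $M(h)=\max_k|v_k(h)|/(1+t_k)^{3/4}$.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that, on $\Theta$,*
$$h^TKh+c_0M(h)^2\le8|h|^2\qquad\text{for all }h\in\mathbb R^d.\tag{3.6}$$
*In particular $\Lambda<8$. If $r_0$ is fixed, $\sigma=d^{-2/3}$ and $d\to\infty$, then for every $J$ the $J$ largest eigenvalues of $K$ tend to $8$.*

*Proof.* We combine tail sums, as in Hille's criterion [9], with Elliott's proof of Hardy's inequality [5, Theorem 326]. Replacing $h_k$ by $|h_k|$, we may assume $h\ge0$. Put $S_k=h_1+\dots+h_k$ and $A_k=S_k/k$.

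By (3.5) there is an absolute $T_0\ge1$ with $\sum_{t_k>T_0}w_kt_k\le1$. Let $n=\min(d,\lfloor T_0/\sigma^2\rfloor)$. Since $w_k\le s_k$, summation by parts and Lemma 3.1(a) give
$$\sigma^2\sum_{k\le n}w_kS_k^2\le\sum_{k\le n}Y_k(S_k^2-S_{k-1}^2)\le4\sum_{k\le n}A_kh_k.$$
From $h_k=kA_k-(k-1)A_{k-1}$ we have
$$2A_kh_k\ge A_k^2+kA_k^2-(k-1)A_{k-1}^2.$$
Sum this over $k\le n$ and use $A_k^2\ge4A_kh_k-4h_k^2$. The result is
$$4\sum_{k\le n}A_kh_k\le8\sum_{k\le n}h_k^2-2S_n^2/n.$$

Let $H=S_n^2/n+\sum_{k>n}h_k^2$. Monotonicity and the Cauchy–Schwarz inequality give $S_k^2\le\max(k,n)H$ for all $k$. The terms $k>n$ therefore contribute at most $H$ to $h^TKh$, and so $h^TKh\le8|h|^2-H$. Also $M(h)^2\le T_0H$. This proves (3.6).

Now let $\sigma=d^{-2/3}$. Then $k_0=o(d)$, $t_d\to0$ and $\sigma d\to\infty$. Since $b''$ increases on $(-\infty,0]$, Lemma 3.1(c) gives $\sigma^2w_k\ge(2-o(1))/k^2$, uniformly for $k/d$ bounded away from zero. For $\varphi\in C_c^\infty(0,1)$ take
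$$h_k=\sqrt d\,\big[\varphi(k/d)-\varphi((k-1)/d)\big].$$
Then $|h|^2\to\int\varphi'(t)^2dt$ and $\liminf h^TKh\ge2\int\varphi(t)^2t^{-2}dt$.

The constant $4$ in $\int\varphi^2t^{-2}\le4\int\varphi'^2$ is sharp [5, Theorem 327], and the quotient is invariant under dilation. Take $J$ dilates of a near-optimizer with disjoint supports. For large $d$ the corresponding vectors are orthogonal for both quadratic forms. The min-max principle finishes the proof. ∎

### 3.3. Error bound for LapIS

By itself, $\Lambda<8$ shows that each LapIS weight has a finite moment of order $9/8$ [18]. The remainder in (3.6) makes this moment uniformly bounded.

**Proposition 3.3.** *On $\Theta$, for every factorization of $\Sigma_\star$,*
$$\mathbb E\big[f_\star(X)^{9/8}\big(1+|\nabla\log f_\star(X)|^2\big)\big]\le C.$$
*Consequently, by Hölder's inequality, every Borel set $A$ satisfies*
$$\pi(A)\le C\,q_\star(A)^{1/9}.\tag{3.7}$$

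*Proof.* *Step 1: the normalizing constant.* Since $\Sigma_\star\preceq I$, the variance of $v_k(\xi)$ is at most $t_k$. Convexity gives $\mathbb EM(\xi)^2\le\mathbb EM(X)^2$. Doob's inequality on the blocks $2^i\le1+t_k<2^{i+1}$ gives $\mathbb EM(X)^2\le C$.

Choose $C_1$ with $\mathbb P(M(\xi)\le C_1)\ge3/4$. On this event, (3.2) gives
$$|R(\xi)|\le\sum_kw_k|v_k(\xi)|^3\exp\big(C_1(1+t_k)^{3/4}\big).$$
The right side has bounded mean by (3.5). So $R(\xi)\ge-C$ with probability at least $1/2$, and
$$\mathbb Ee^{R(\xi)}\ge c.\tag{3.8}$$

*Step 2: the gradient.* Put $\alpha_k=\min(1,\sqrt{t_k})$ and $\tilde D=\sum_k\alpha_kD_k(v_k)$. By (3.2), $|\nabla R|\le\sum_k\sqrt{t_k}\,D_k(v_k)$.

The terms with $t_k\le\max(1,(16M)^4)$ total at most $C(1+M^2)\tilde D$. The other terms have $t_k>1$ and $|v_k|\le t_k/8$, so they total at most $C$ by (3.2) and (3.5). Hence
$$1+|\nabla R|^2\le Ce^{M+\tilde D/2}.$$
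As $\|L\|\le1$, it remains to bound $\mathbb Ee^{\Psi(\xi)}$ for $\Psi=\frac98R+\frac12\tilde D+M$.

*Step 3: reduction to one dimension.* Let $\varepsilon_k=c_1\alpha_k^4$. By (3.5), we can choose an absolute $c_1\in(0,1]$ with $\sum_kw_k\varepsilon_k(1+t_k)^{3/2}\le c_0/32$. Then (3.6) gives
$$\tfrac12h^T(I+K)h\ge\sum_kw_k\Big(\frac9{16}+\varepsilon_k\Big)v_k(h)^2+\frac{c_0}{32}M(h)^2.$$
Insert this in (2.1). Use $M(\xi+h)\le M(\xi)+M(h)$ and $D_k\ge w_k\omega$, and maximize each term separately. With $\beta_k=1-4\alpha_k/9$, we obtain
$$\log\mathbb Ee^{\Psi(\xi)}\le\mathbb EM(\xi)+\frac8{c_0}+\sum_kw_k\,\mathbb E\,\Xi_k(v_k(\xi)),$$
where
$$\Xi_k(\eta)=\sup_v\Big\{\frac98\Big[\eta v-\frac{\eta^2}2-\beta_k\omega(v)\Big]-\varepsilon_k(v-\eta)^2\Big\}.$$

For $|y|\le1$, the convex conjugate of $\omega$ is
$$\omega^*(y)=\sum_{n\ge2}\frac{|y|^n}{n(n-1)}\le\frac{y^2+|y|^3}2.$$
Since $\beta_k>1/2$, dropping the term with $\varepsilon_k$ gives
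$$\Xi_k(\eta)\le C(\alpha_k\eta^2+|\eta|^3)\qquad\text{for }|\eta|\le1/2.$$
Dropping $\omega$ instead gives $\Xi_k(\eta)\le C\alpha_k^{-4}\eta^2$ for all $\eta$. For $t_k\le1$ and $|\eta|>1/2$, this is at most $Ct_k^{-2}\eta^8$.

It follows that $\mathbb E\,\Xi_k(v_k(\xi))\le Ct_k^{3/2}$ for every $k$. The sum is bounded by (3.5). ∎

**Theorem 3.4.** *Apply LapIS with the random lattice rule and any factorization of $\Sigma_\star$. Then*
$$\sup_\Theta e_N\le CN^{-1/9}.$$

*Proof.* For $U>0$, Proposition 3.3 gives
$$\mathbb E(f_\star-U)_+\le CU^{-1/8},\qquad\mathbb E|\nabla\min(f_\star,U)|^2\le CU^{7/8}.$$
By Lemma 2.1(i), $e_N\le C(U^{7/16}N^{-1/2}+U^{-1/8})$. Take $U=N^{8/9}$. ∎

### 3.4. Lower bound for normal proposals

We need an auxiliary fact about a single bond. Its upper half is the known boundary growth estimate [14, 15].

**Lemma 3.5.** *Fix the parameters, a normal proposal with $\tau=\lambda_{\min}(\Sigma)<1$, and a factor $L$. Then $e_N=N^{-\tau+o(1)}$ for every low-discrepancy sequence of rules.*

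*Proof.* We have $\log f(x)=\frac12x^T(I-L^TL)x+O(1+|x|)$, and all derivatives of $\log f$ grow at most linearly. Let $\varrho=\sqrt{2\log N}$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $f_0(x)=f(x)\chi(|x|-\varrho)$ and $f_1=f-f_0\ge0$.

Then $I(f_1)\le N^{-\tau+o(1)}$. The Hardy–Krause variation of $f_0\circ\Phi^{-1}$ is $\int|\partial_1\cdots\partial_df_0|\,dx\le N^{1-\tau+o(1)}$. The Koksma–Hlawka inequality therefore gives a deterministic $\eta_N\le N^{-\tau+o(1)}$ with $|\hat I_N(f_0)-1|\le\eta_N$. This proves the upper bound.

The function $y\mapsto(y-\eta_N)_+$ is superadditive on $[0,\infty)$, so
$$e_N\ge\mathbb E\big(\hat I_N(f_1)-\eta_N\big)_+\ge\mathbb E\big(f_1(X)-N\eta_N\big)_+.$$
Let $x_0$ be a unit eigenvector of $L^TL$ for $\tau$, and fix $\kappa>1$. The unit ball centered at $\kappa\varrho x_0$ has probability $N^{-\kappa^2+o(1)}$. On this ball $f_1=N^{(1-\tau)\kappa^2+o(1)}\ge2N\eta_N$ for large $N$. Thus $e_N\ge N^{-\tau\kappa^2+o(1)}$. Let $\kappa\downarrow1$. ∎

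A proposal can therefore beat the order $1/9$ only by being wider than $q_\star$ in the critical directions. The next theorem shows that it then misses the target.

**Theorem 3.6.** *Let $\tau>1/9$ and $T>0$.*

*(i) Fix $N$ and $r_0$, and let $\sigma=d^{-2/3}$ with $d\to\infty$. For any normal proposals with $\Sigma\succeq\tau I$ and any $N$-point RQMC rules, $e_N\to2$. This applies to ODIS and to sampling without IS.*

*(ii) Assign to each point of $\Theta_T$ a normal proposal and a factor $L$, both independent of $N$. Use any low-discrepancy sequences of rules, which may depend on the parameters, or use the random lattice rule. Then $\sup_{\Theta_T}e_N$ is not $O(N^{-\tau})$.*

*Proof.* (i) Choose $1/9<\tau_1<\tau_2<\tau$ and an integer $J$. Let $\Pi$ project onto the span of $J$ leading eigenvectors of $K$, and put
$$A=\{z:|\Pi(z-z_\star)|^2\le\tau_2J\}.$$
By Theorem 3.2, for large $d$ the variances of $q_\star$ in these directions are at most $\tau_1$. So (3.7) gives
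$$\pi(A^c)\le C\,\mathbb P(\tau_1\chi_J^2>\tau_2J)^{1/9}.$$
The proposal $q$ is a mixture of translates of $N(0,\tau I)$. Translation does not increase the Gaussian measure of a symmetric convex set [1], so
$$q(A)\le\mathbb P(\tau\chi_J^2\le\tau_2J).$$
Both bounds tend to zero as $J\to\infty$.

Some sample falls in $A$ with probability at most $Nq(A)$. The samples outside $A$ contribute $\pi(A^c)$ to the mean of $\hat I_N(f)$. Hence
$$e_N=2-2\,\mathbb E\min(\hat I_N(f),1)\ge2-2Nq(A)-2\pi(A^c).$$
Let $d\to\infty$ and then $J\to\infty$.

(ii) We may assume $\tau<1$. If the uniform bound held, Lemma 3.5 would force $\Sigma\succeq\tau I$ at every point of $\Theta_T$. The sequence in (i) eventually lies in $\Theta_T$. So $\sup_{\Theta_T}e_N=2$ for every $N$, a contradiction. ∎

### 3.5. A truncated Laplace approximation as the proposal

We now let the proposal depend on $N$. Put
$$\ell=\log N,\qquad\theta=\ell^{-3/2}.$$
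Call a date $k$ *early* if $t_k\le\theta$, and *late* otherwise. Define
$$h^TK_\theta h=\sum_{k\text{ early}}w_kv_k(h)^2,\qquad q_\theta=p\big(\cdot\,;z_\star,(I+K_\theta)^{-1}\big).$$

We sample $h=z-z_\star$ by a bridge construction. Let $n_j$ be the largest power of two dividing $j$, and put $\Delta_j=\sigma^2n_j$. Order the dates by taking first $1,2,4,\dots$, and then the others by decreasing $n_j$. In this order, set $v_j(h)$ equal to its conditional mean plus $x_j$ times its conditional standard deviation. This defines $h=Lx$, and we write $v_k=\sum_j\psi_{jk}x_j$.

**Lemma 3.7.** *We have $|\psi_{jk}|\le\sqrt{\Delta_j}$, and $\psi_{jk}=0$ unless $j<2k$. For each $k$ and $\Delta$, at most two indices $j$ have $\Delta_j=\Delta$ and $\psi_{jk}\ne0$.*

*Proof.* Let $\varphi$ minimize
$$\mathcal E(\varphi)=\sigma^{-2}\sum_k(\varphi_k-\varphi_{k-1})^2+\sum_{k\text{ early}}w_k\varphi_k^2,$$
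subject to $\varphi_j=1$, with $\varphi=0$ at $0$ and at the dates generated before $j$. Gaussian conditioning gives $\psi_{jk}=\varphi_k/\sqrt{\mathcal E(\varphi)}$.

Truncation does not increase $\mathcal E$. Hence $0\le\varphi\le1$, and $\varphi$ vanishes beyond the nearest prescribed zero on either side of $j$. If $j$ is a power of two, there is such a zero at $\lfloor j/2\rfloor$. Otherwise $j\ge3n_j$, and there are zeros at $j-n_j$ and, if $j+n_j\le d$, at $j+n_j$. In both cases $\mathcal E(\varphi)\ge1/\Delta_j$. The claims on the supports follow, since indices with equal $n_j$ are at least $2n_j$ apart. ∎

Local supports have been used to sum mixed derivatives in [8, 13]. The additional point below is that the large derivatives at late dates are absorbed by the discount factor itself.

**Theorem 3.8.** *Apply the proposal $q_\theta$ with this bridge construction and the random lattice rule. For all $T,\delta>0$,*
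$$\sup_{\Theta_T}e_N\le C_{T,\delta}N^{-1+\delta}.$$

*Proof.* In this proof $C$ may depend on $T$ and $\delta$. We may assume that $T\ge1$, that $\delta<1/2$ and, since $e_N\le2$, that $N$ is large.

By (3.1), the integrand is $f=Ze^\Psi$ with $\Psi=\sum_kg_k(v_k)$. Here $g_k=\rho_k$ at early dates and $g_k=-D_k$ at late dates. By (3.5) and (3.8),
$$Z=\frac1{\mathbb Ee^{R(\xi)}}\left(\frac{\det(I+K)}{\det(I+K_\theta)}\right)^{1/2}\le C\exp\Big(\frac12\sum_{k\text{ late}}w_kt_k\Big)\le\ell^C.$$

*Step 1: a box and coordinate weights.* Let $\mathcal B$ be the box defined by $x_j^2\le18\ell+4\log(T/\Delta_j)$ for all $j$. Call $j$ *coarse* if $\Delta_j>\theta$, and *fine* otherwise. Summing over dyadic scales with Lemma 3.7 gives, on $\mathcal B$,
$$|v_k|\le V_k:=C\sqrt{t_k\big(\ell+\log(T/t_k)\big)}.$$
In particular $V_k\le1$ at early dates. In the same way, varying only the fine coordinates changes any $v_k$ by at most $C\sqrt{\theta\ell}\le1$.

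Let $B$ be the constant of Lemma 2.1(ii). Put $\lambda_j=B$ for fine $j$ and $\lambda_j=c_2(j/n_j)^{2/5}$ for coarse $j$. In the coarse case, $\lambda_j|\psi_{jk}|\le c_2(2t_k)^{2/5}\Delta_j^{1/10}$. Hence
$$\gamma_k:=\sum_j\lambda_j|\psi_{jk}|\le Cc_2\sqrt{t_k}+C\sqrt{\min(t_k,\theta)}.$$
By taking $c_2$ small and $N$ large, we can make every $\gamma_k$ smaller than any prescribed absolute constant. Since $j/n_j\le T/\Delta_j$, summation over the dyadic values of $\Delta$ also gives
$$\sum_{j\text{ coarse}}\lambda_j^{-1}\le C\sum_{\Delta>\theta}(T/\Delta)^{3/5}\le C\ell^{9/10}.\tag{3.9}$$

*Step 2: mixed derivatives.* Fix the coarse coordinates in $\mathcal B$. In this step, suprema and the sup norm $\|\cdot\|$ are taken over the fine coordinates in $\mathcal B$. Put $\lambda_{\mathfrak u}=\prod_{j\in\mathfrak u}\lambda_j$. Expanding $\partial_{\mathfrak u}e^\Psi$ over the partitions of $\mathfrak u$ gives
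$$\sum_{\mathfrak u}\lambda_{\mathfrak u}\|\partial_{\mathfrak u}e^\Psi\|\le e^{\sup\Psi}\prod_{\mathfrak v\ne\emptyset}\big(1+\lambda_{\mathfrak v}\|\partial_{\mathfrak v}\Psi\|\big)\le\exp\sum_k\Gamma_k,$$
where
$$\Gamma_k=\sup g_k(v_k)+\sum_{m\ge1}\frac{\gamma_k^m}{m!}\|g_k^{(m)}(v_k)\|.$$
Cauchy's estimate on unit discs, applied to $b''(y)=1/(4\cosh^2(y/2))$, gives $|b^{(m)}|\le4(m-2)!\,b''$ for $m\ge2$.

At an early date, $\rho_k$ vanishes to third order at zero, so $\Gamma_k\le Cw_k(V_k+\gamma_k)^3$. By Lemma 3.1(b),
$$\sum_{k\text{ early}}\Gamma_k\le C\int_0^\theta t^{-1/2}\big(\ell+\log(T/t)\big)^{3/2}dt\le C\ell^{3/4}.$$

At a late date, $v_k$ ranges over an interval of length at most $\min(1,2V_k)$. Let $D_k$ attain its minimum $\underline D$ on this interval at $v^0$. By (3.2) and $|b'''|\le b''$,
$$|D_k'(v^0)|\le\underline D+w_kV_k,\qquad D_k''(v^0)\le w_k+|D_k'(v^0)|.$$
On the whole interval, $D_k''\le eD_k''(v^0)$, and hence
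$$|D_k'|\le|D_k'(v^0)|+e\min(1,2V_k)D_k''(v^0).$$
So, with an absolute constant $C_2$,
$$\Gamma_k\le-\underline D+\gamma_k\|D_k'\|+4\gamma_k^2\|D_k''\|\le(C_2\gamma_k-1)\underline D+C_2w_k(\gamma_kV_k+\gamma_k^2).$$
By Step 1 we may take $C_2\gamma_k\le1$. Then (3.5) gives $\sum_{k\text{ late}}\Gamma_k\le C\sqrt\ell\log\ell$. Therefore, uniformly in the coarse coordinates,
$$\sum_{\mathfrak u}\lambda_{\mathfrak u}\|\partial_{\mathfrak u}f\|\le\exp(C\ell^{3/4}).\tag{3.10}$$

*Step 3: the error.* Under $\mathbb E_{\mathfrak u}$, the law of the coarse coordinates depends only on the coarse part of $\mathfrak u$. We sum first over the fine part using (3.10), and then over the coarse part using (3.9):
$$\sum_{\mathfrak u}B^{|\mathfrak u|}\mathbb E_{\mathfrak u}|(\partial_{\mathfrak u}f)(\bar X)|\le\exp(C\ell^{3/4})\prod_{j\text{ coarse}}\Big(1+\frac B{\lambda_j}\Big)\le\exp(C\ell^{9/10}).$$

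Under both $q_\theta$ and $q_\star$, each coordinate of $x=L^{-1}(z-z_\star)$ is centered normal with variance at most one. At most $T/\Delta$ indices have $\Delta_j=\Delta$. So under either law, the event $x\notin\mathcal B$ has probability at most
$$2N^{-9}\sum_j(\Delta_j/T)^2\le4N^{-9}.$$
By (3.7) and the term $\mathfrak u=\emptyset$ of (3.10),
$$\mathbb E|f(X)-\bar f(X)|\le\pi(x\notin\mathcal B)+4N^{-9}\sup_{\mathcal B}f\le C/N.$$
Lemma 2.1(ii) now gives $e_N\le3N^{-1+\delta}\exp(C\ell^{9/10})+C/N$. Since $\delta$ is arbitrary, the theorem follows. ∎

**Remark 3.9.** Compounding $n$ times a year replaces $(d,\sigma,r_0)$ by $(nd,\sigma/\sqrt n,r_0/n)$. This preserves $\Theta$ and $\Theta_T$, so both upper bounds are also uniform in the compounding frequency. For a fixed bond, $q_\theta$ coincides with ODIS once $\theta<\sigma^2$.

## 4. Examples

By Lemma 3.5, the order of LapIS for a fixed bond is $1/(1+\Lambda)$. The matrix $(\min(i,j))_{i,j\le d}$ has largest eigenvalue $\nu_d=1/\big(4\sin^2\frac{\pi}{4d+2}\big)$. Since $w_k$ decreases, (3.3) gives
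$$\sigma^2\nu_d\,b''(y_d)\le\Lambda\le\sigma^2\nu_d\,b''(y_0),\qquad y_d\ge y_0-\frac{\sigma^2d}2-\frac{\sigma^2s_0\,d(d+1)}2.\tag{4.1}$$

### 4.1. Low volatility

The experiments in [21] use $r_0=0.1$, $\sigma=0.01$ and $d\le16$. Here (4.1) gives $\Lambda<0.001$, so the order exceeds $0.999$. This agrees with the nearly first order convergence reported there.

### 4.2. A long bond

Take $r_0=\sigma=0.1$ and $d=30$. Then (4.1) gives $0.1905\le\Lambda\le0.3117$, so the order lies between $0.76$ and $0.84$.

The bond theorem of [21], as stated, would give an order of at least $0.94$ here. Its proof estimates $\Lambda$ from below at a point where an upper estimate is needed. We have not used that theorem.

The order in this example is still far from $1/9$. By (4.1), $\Lambda$ can be near $8$ only if $r_0\sigma^2d^2$ is large.

## 5. Conclusion

For the Rendleman–Bartter bond and the random lattice rule, the uniform behavior of the mean relative error is as follows.

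| Proposal | Uniform behavior |
|---|---|
| No IS, or ODIS | No uniform convergence, even on $\Theta_T$ |
| LapIS | $O(N^{-1/9})$ on all of $\Theta$ |
| Any normal proposal independent of $N$ | No order above $1/9$, even on $\Theta_T$ |
| Truncated LapIS with the bridge construction | $O(N^{-1+\delta})$ on $\Theta_T$ |

The upper bounds average over generating vectors, and we have not proved them for a component-by-component construction. We also do not know whether Theorem 3.8 holds without a bound on $\sigma^2d$.

## 6. Appendix

We prove Lemma 2.1. Let $\hat F(n)$, $n\in\mathbb Z^d$, be the Fourier coefficients of the integrand composed with $\Phi^{-1}$. Given $a$, the mean square error is the sum of $|\hat F(n)|^2$ over all $n\ne0$ with $n\cdot a\equiv0\pmod N$. If $n\notin N\mathbb Z^d$, this congruence has probability at most $1/(N-1)$.

(i) The mean square error is at most
$$\frac{\operatorname{Var}f(X)}{N-1}+\sum_{j=1}^d\ \sum_{n:\,n_j\in N\mathbb Z\setminus\{0\}}|\hat F(n)|^2.$$
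The Gaussian Poincaré inequality bounds the first term. The $j$th inner sum is the variance of the one-dimensional shifted rule in coordinate $j$, averaged over the other coordinates. It therefore suffices to treat $d=1$.

The rule has one point in each cell $E_i=\Phi^{-1}((i/N,(i+1)/N))$, $0\le i<N$. That point has the normal law conditioned on $E_i$. Let $\kappa_i$ be the Poincaré constant of this law. The Brascamp–Lieb inequality [3] gives $\kappa_i\le1$.

The function $\Phi'\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. So for $1\le i\le N-2$, the density varies by a factor of at most two on $E_i$, and $|E_i|\le C/\min(i,N-1-i)$. For these cells $\kappa_i\le2|E_i|^2$, and hence $\sum_i\kappa_i\le C$.

By the Minkowski and Cauchy–Schwarz inequalities, the standard deviation of the rule is at most
$$\frac1N\sum_i\Big(\kappa_iN\int_{E_i}f'^2\,d\Phi\Big)^{1/2}\le\Big(\frac CN\int f'^2\,d\Phi\Big)^{1/2}.$$

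(ii) Let $n$ have support $\mathfrak u\ne\emptyset$. Integrate by parts in each $x_j$ with $j\in\mathfrak u$. The kernel that appears satisfies
$$\left|\frac{1-e^{-2\pi in_j\Phi(x_j)}}{2\pi n_j}\right|\le\min\big(|n_j|^{-1},\Phi(-|x_j|)\big)\le|n_j|^{-1+\delta/2}e^{-\delta x_j^2/4}.$$
Hence
$$|\hat F(n)|\le c_{\mathfrak u}\prod_{j\in\mathfrak u}|n_j|^{-1+\delta/2},\qquad c_{\mathfrak u}=(4\pi/\delta)^{|\mathfrak u|/2}\,\mathbb E_{\mathfrak u}|(\partial_{\mathfrak u}f)(\bar X)|.$$

Put $\nu=1/(1-\delta)\in(1,2)$, $\beta=\nu(1-\delta/2)>1$ and $S=2\sum_{m\ge1}m^{-\beta}$. By Jensen's inequality and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^\nu}$, the $\nu$th power of the mean absolute error is at most
$$\sum_{n\ne0}\mathbb P(n\cdot a\equiv0)\,|\hat F(n)|^\nu\le\Big(\frac1{N-1}+N^{-\beta}\Big)\sum_{\mathfrak u\ne\emptyset}S^{|\mathfrak u|}c_{\mathfrak u}^\nu\le\frac3N\Big(\sum_{\mathfrak u\ne\emptyset}S^{|\mathfrak u|}c_{\mathfrak u}\Big)^\nu.$$
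The claim follows with $B=S\sqrt{4\pi/\delta}$. ∎

## References

[1] T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc., 6 (1955).

[2] S. G. Bobkov and F. Götze, *Exponential integrability and transportation cost related to logarithmic Sobolev inequalities*, J. Funct. Anal., 163 (1999).

[3] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal., 22 (1976).

[4] P. Glasserman, P. Heidelberger and P. Shahabuddin, *Asymptotically optimal importance sampling and stratification for pricing path-dependent options*, Math. Finance, 9 (1999).

[5] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[6] Z. He, H. Wang and X. Wang, *Quasi-Monte Carlo and importance sampling methods for Bayesian inverse problems*, arXiv:2403.11374.

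[7] Z. He, Z. Zheng and X. Wang, *On the error rate of importance sampling with randomized quasi-Monte Carlo*, SIAM J. Numer. Anal., 61 (2023).

[8] L. Herrmann and C. Schwab, *QMC integration for lognormal-parametric, elliptic PDEs: local supports and product weights*, Numer. Math., 141 (2019).

[9] E. Hille, *Non-oscillation theorems*, Trans. Amer. Math. Soc., 64 (1948).

[10] J. B. Keller, *On solutions of $\Delta u=f(u)$*, Comm. Pure Appl. Math., 10 (1957).

[11] Y. Liu, *Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis*, arXiv:2405.05181.

[12] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM, 1992.

[13] D. Ouyang, J. Dick and Z. Ye, *Randomly shifted lattice rules for SDEs with constant diffusion: error bounds uniform in time discretization and dimension*, arXiv:2611.07424.

[14] D. Ouyang, X. Wang and Z. He, *Achieving high convergence rates by quasi-Monte Carlo and importance sampling for unbounded integrands*, SIAM J. Numer. Anal., 62 (2024).

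[15] A. B. Owen, *Halton sequences avoid the origin*, SIAM Rev., 48 (2006).

[16] Z. Pan, D. Ouyang and Z. He, *Uncertainty quantification using importance-sampled quasi-Monte Carlo with dimension-independent convergence rates*, arXiv:2603.00843.

[17] D. Pirjol and L. Zhu, *Asymptotics for the Laplace transform of the time integral of the geometric Brownian motion*, arXiv:2306.09084.

[18] M. K. Pitt, M.-N. Tran, M. Scharth and R. Kohn, *On the existence of moments for high dimensional importance sampling*, arXiv:1307.7975.

[19] C. Schillings, B. Sprungk and P. Wacker, *On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems*, Numer. Math., 145 (2020).

[20] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., 6 (1996).

[21] Z. Zheng, H. Wang and X. Wang, *On the convergence conditions of Laplace importance sampling with randomized quasi-Monte Carlo*, arXiv:2309.11025.
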